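# Near-linear bounds on the length of disjoint chains in fault-tolerant clubs of fixed diameter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that two nonadjacent nodes of a graph remain within distance $k$ after the deletion of any $R-1$ other nodes. They are then linked by $R$ internally disjoint chains, and Pyber and Tuza showed that, for fixed $k$, chains of length $O(R^{k-2})$ suffice. We prove that the correct exponent is 1 for every fixed $k\ge5$. More precisely, let $d=\lfloor k/2\rfloor-1$. In the worst case, the minimum total length of $R$ disjoint chains is $R\cdot2^{\Theta(\lambda)}$, where $\lambda=(\log R)^{1-1/d}$ for even $k$ and $\lambda=(\log R)^{1-1/d}(\log\log R)^{1/d}$ for odd $k$. For fixed $k\ge7$, the same estimate holds for the longest chain, and for the least $K$ such that every $k$-club that tolerates $R-1$ node or edge failures is an $R$-robust $K$-club. We also determine, up to a constant factor in the exponent, the average chain length needed to route all but a small fraction of the demand of a node pair in the LP relaxation of the node cut set formulation.

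## 1. Introduction

A $k$-club of an undirected graph is a set of nodes that induces a subgraph of diameter at most $k$. Integer models express this condition in two main ways. Chain models select a short chain for each pair of members (Bourjolly, Laporte, & Pesant, 2002). Cut models select a node from each set that meets all short chains (Almeida & Carvalho, 2012; Salemi & Buchanan, 2020).

The same two views give two notions of a reliable cluster. One may ask for $R$ disjoint short chains between every two members, as in the $R$-robust $k$-clubs of Veremyev and Boginski (2012). One may also ask directly that the diameter stay at most $k$ after any $R-1$ failures.

Almeida and Carvalho (2014) showed by a max-flow min-cut argument that, for $k=3$, an enhanced chain model has the same LP strength as the cut model. They then adapted it to $R$-robust 3-clubs. For $k\ge5$, Menger's theorem fails for chains of length at most $k$ (Lovász, Neumann-Lara, & Plummer, 1978), and the two views separate. In this study we determine, for fixed $k$, how much longer the chains must be allowed to become in order to recover from the cut condition the full number of disjoint chains.

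Section 2 fixes the notation, Section 3 states the results, and Section 4 reviews earlier work. Sections 5 and 6 prove the upper and lower bounds. Section 7 applies them to clubs and to LP relaxations, and Section 8 concludes.

## 2. Definitions, terminology, and notation

Graphs are finite, simple and undirected. A *chain* is a simple path, and its *length* is its number of edges. We write $|P|$ for the number of inner nodes of a chain $P$. Chains with the same ends are *disjoint* if they share no inner node. Logarithms are in base 2.

Let $s$ and $t$ be nonadjacent. A *$k$-cut* is a set of nodes, other than $s$ and $t$, that meets every $s$–$t$ chain of length at most $k$. The pair $\{s,t\}$ is *$(k,R)$-tolerant* if every $k$-cut has at least $R$ nodes. By Menger's theorem, such a pair is linked by $R$ disjoint chains. We define two worst-case quantities:

- $T_k(R)$ is the least $T$ such that every $(k,R)$-tolerant pair is linked by $R$ disjoint chains of total length at most $T$.
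- $M_k(R)$ is the least $M$ such that every $(k,R)$-tolerant pair is linked by $R$ disjoint chains, each of length at most $M$.

Clearly $M_k(R)\le T_k(R)$.

A $k$-club is *$R$-tolerant* if its induced subgraph has diameter at most $k$ after the deletion of any set of at most $R-1$ nodes and edges. It is *$R$-robust* if every two of its nodes are linked, in the induced subgraph, by $R$ disjoint chains of length at most $k$. Let $K_k(R)$ be the least $K$ such that every $R$-tolerant $k$-club is an $R$-robust $K$-club.

Given node capacities, an $s$–$t$ *flow* assigns weights $f_P\ge0$ to the $s$–$t$ chains so that the weight through each inner node is at most its capacity. Its *value* is $\sum_P f_P$ and its *cost* is $\sum_P|P|f_P$. Its *average length* is $1+\text{cost}/\text{value}$.

For $k\ge5$ and $\rho\ge4$, put

$$m=k-1,\qquad d=\lfloor k/2\rfloor-1,\qquad
\lambda_k(\rho)=\begin{cases}(\log\rho)^{1-1/d}&k\text{ even},\\ (\log\rho)^{1-1/d}(\log\log\rho)^{1/d}&k\text{ odd}.\end{cases}$$

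Thus $m=2d+1$ for even $k$ and $m=2d+2$ for odd $k$. When $k$ is fixed, implied constants may depend on $k$.

## 3. Motivation and overview

Robust clubs were introduced to guarantee tolerance to errors and attacks, and every $R$-robust $k$-club is indeed $R$-tolerant. For $k\le4$ the converse also holds. The quantities $M_k$, $T_k$ and $K_k$ measure how badly it fails for larger $k$. Our main result is the following.

**Theorem 1.** *Fix $k\ge5$ and let $R\to\infty$.*

*(a) $T_k(R)=R\cdot2^{\Theta(\lambda_k(R))}$. For $k=5$, more precisely, $T_5(R)=\Theta(R\log R)$.*

*(b) $M_k(R)=\Omega(R)$, and hence $M_k(R)=R^{1+o(1)}$.*

*(c) If $k\ge7$, then $M_k(R)=R\cdot2^{\Theta(\lambda_k(R))}$.*

The chains in the upper bound are found by one minimum cost flow computation. Their worst-case average length is unbounded but smaller than every positive power of $R$. Its order of growth changes with each increment of $k$:

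| $k$ | $T_k(R)/R$ |
|---|---|
| $\le4$ (known) | at most $k$ |
| 5 | $\Theta(\log R)$ |
| 6 | $2^{\Theta(\sqrt{\log R})}$ |
| 7 | $2^{\Theta(\sqrt{\log R\,\log\log R})}$ |
| 8 | $2^{\Theta((\log R)^{2/3})}$ |

If $k\ge5$ is allowed to grow with $R$, the near-linear bound persists exactly when $k=o(\log\log R)$ (Theorem 2). Parts (b) and (c) also hold for $K_k(R)$ (Theorem 3), and part (a) has a counterpart for LP relaxations (Theorem 4).

Both directions of the proof work with intervals on a line. For the upper bound, LP duality turns an optimal family of chains into partitions of a segment. If these partitions have too many parts, sliding a pattern of nested gaps along the segment produces a $k$-cut with fewer than $R$ nodes. For the lower bound, we build intervals at many scales, with slowly decreasing densities, that resist every pattern of gaps.

## 4. Review of related results

### 4.1. Disjoint chains of bounded length

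Lovász et al. (1978) proved that, for $k\le4$, the minimum size of a $k$-cut equals the maximum number of disjoint chains of length at most $k$. For general $k$, they bounded the ratio of these numbers by $\lfloor k/2\rfloor$. That result keeps the length and gives up a fraction of the chains. Baier et al. (2010) and Lee (2017) study related gaps and the hardness of approximation.

Pyber and Tuza (1993) kept all $R$ chains and relaxed the length. They proved

$$M_k(R)\le\binom{R+k-2}{k-2}+\binom{R+k-3}{k-2},$$

which has order $R^{k-2}$ for fixed $k$. This is the closest earlier result, and we know of no earlier bound in terms of $k$ and $R$ whose exponent of $R$ is independent of $k$. Other short versions of Menger's theorem bound the lengths in terms of the order of the graph (Galil & Yu, 1995) or its flow number (Bagchi, Chaudhary, & Kolman, 2005).

Our proofs use only Menger's theorem, LP duality, and the integrality of minimum cost flows (Ahuja, Magnanti, & Orlin, 1993). The use of dual variables as distances is standard. Covering a segment with a few intervals drawn from several scales is a familiar idea in range searching (Yao, 1982).

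### 4.2. Club models

The LP relaxation of the node cut set formulation has the constraints $0\le x\le1$ and

$$x_s+x_t-1\le\sum_{v\in C}x_v\qquad\text{for all nonadjacent }s,t\text{ and all their }k\text{-cuts }C.\tag{1}$$

It is due to Almeida and Carvalho (2012) for $k=3$ and to Salemi and Buchanan (2020) for general $k$. For $k=3$, Proposition 2 of Almeida and Carvalho (2014) amounts to the following statement: (1) holds if and only if each positive demand $x_s+x_t-1$ can be routed, separately, along chains of length at most 3 with node capacities $x$.

Clubs that tolerate node failures are called hereditary by Pattillo, Youssef, and Butenko (2013). Lu, Salemi, Balasundaram, and Buchanan (2022) study the complexity of hereditary and robust clubs, and cut formulations for them.

## 5. Upper bounds

Throughout this section, $k\ge5$ and $\{s,t\}$ is $(k,R)$-tolerant. With Section 7 in mind, we look for $R'$ disjoint chains, where $1\le R'\le R$, and we fix a number

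$$\rho\ge\max\{4,\;R/(R-R'+1)\}.$$

For Theorem 1 we take $R'=\rho=R$.

### 5.1. From chains to partitions of a segment

A *tiling* of $[0,D]$ is a subdivision into closed intervals, called *tiles*, each of length at least 1. Tiles of different tilings are counted separately. The *gaps* of a sequence $0=p_0<p_1<\dots<p_m=D$ are the intervals $[p_{i-1},p_i]$.

**Proposition 1.** *There are a positive integer $D$ and $R$ tilings of $[0,D]$, with $T$ tiles in all, such that:*

*(i) some $R'$ disjoint $s$–$t$ chains have at most $T$ inner nodes in all;*

*(ii) $D\le\rho T/R$;*

*(iii) whenever all gaps of $0=p_0<\dots<p_m=D$ are longer than 1, at least $R$ tiles contain a gap.*

**Proof.** Let $\kappa(\varphi)$ be the minimum cost of a flow of value $\varphi$ with unit capacities. This function is convex, and linear between consecutive integers. At integers it is attained by disjoint chains. Choose $R'$ disjoint chains of cost $\kappa(R')$, and put $D=\kappa(R')-\kappa(R'-1)$. Then $1\le D\le\kappa(R')$, and $\varphi=R'$ maximizes $D\varphi-\kappa(\varphi)$. The chosen chains therefore solve

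$$\max\Big\{\sum_P(D-|P|)f_P:\ f\ge0,\ \sum_{P\ni v}f_P\le1\ \ (v\ne s,t)\Big\}.$$

Let $z\ge0$ be an optimal dual solution, and give each node $v\ne s,t$ the weight $1+z_v$. By dual feasibility, every $s$–$t$ chain has weight at least $D$. By complementary slackness, the chosen chains have weight exactly $D$, and $z_v=0$ outside them.

For each node $v\ne s$ reachable from $s$ in $G-t$, let $\alpha_v$ be the minimum weight of the inner nodes of an $s$–$v$ chain in $G-t$. Put

$$I_v=[\alpha_v,\ \alpha_v+1+z_v].$$

Along any $s$–$t$ chain, the first interval starts at 0, each later interval starts no later than the previous one ends, and the last ends at or beyond $D$. So these intervals cover $[0,D]$. Along a chosen chain they form a tiling, because its initial subchains have minimum weight.

To these $R'$ tilings add $R-R'$ copies of the tiling by unit intervals. Then

$$T=\kappa(R')+(R-R')D\ge(R-R'+1)D,$$

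which gives (i) and (ii).

For (iii), let $C$ be the set of nodes whose interval contains a gap. Such an interval is longer than 1, so it is a tile. A chain of length at most $k$ covers the $m+1$ points $p_i$ with at most $m$ intervals, one of which must contain a gap. Hence $C$ is a $k$-cut, and $|C|\ge R$. □

### 5.2. An inequality for the tile lengths

Let $\ell_I$ be the length of a tile $I$, and let $n(x)$ be the number of tiles of length at least $x$.

**Proposition 2.** *Let $1<w_0<w_1<\dots<w_{d-1}<w_d=\infty$, and put*

$$S=\sum_{I:\ \ell_I<w_0}\ell_I\quad(k\text{ odd}),\qquad S=\sum_{I:\ \ell_I<w_1}\min\{\ell_I,w_0\}\quad(k\text{ even}).$$

*Then*

$$S\le(2d+4)R\,w_{d-1}+2\sum_{i=1}^{d-1}w_{i-1}\,n(w_i).\tag{2}$$

**Proof.** Give the $m-2$ gaps other than the first and last the lengths

$$w_{d-1},\dots,w_1,w_0,w_1,\dots,w_{d-1},$$

with $w_0$ written twice if $k$ is odd. Their sum $W$ is at most $2d\,w_{d-1}$. Slide this pattern by letting $p_1$ range over $(1,D-W-1)$. Let $\mu(I)$ be the measure of the set of positions in which the tile $I$ contains a gap.

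Integrating Proposition 1(iii) gives $\sum_I\mu(I)\ge R(D-W-2)$. This is also true when the range is empty. Since $\sum_I\ell_I=RD$,

$$\sum_I\big(\ell_I-\mu(I)\big)\le R(W+2).\tag{3}$$

A tile that contains 0 and a gap must contain $p_1$, so it has $\mu(I)\le\ell_I$. By symmetry, the same bound holds for a tile that contains $D$. There are at most $2R$ such tiles, and each contributes at most $w_0$ to $S$.

Any other tile $I$ can only contain gaps of the pattern. If $\ell_I<w_0$, then $\mu(I)=0$. If $w_i\le\ell_I<w_{i+1}$, then $I$ can only contain gaps of lengths $w_0,\dots,w_i$. Let $\beta$ be the right end of the leftmost of these gaps, and let $\beta'$ be the left end of the rightmost. For $I$ to contain one of them, it must end at or after $\beta$ and start at or before $\beta'$. Consequently

$$\mu(I)\le\ell_I+\beta'-\beta\le\ell_I+2(w_0+\dots+w_{i-1}).$$

If $k$ is even and $i=0$, there is only one such gap. Then $\beta'-\beta=-w_0$, so $\mu(I)\le\ell_I-w_0$.

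The left side of (3) is therefore at least $S-2Rw_0-2\sum_{i=1}^{d-1}w_{i-1}n(w_i)$. Since $W+2+2w_0\le(2d+4)w_{d-1}$, inequality (2) follows. □

### 5.3. Choice of the gaps

**Proposition 3.** *Let $q\ge2$ be an integer. Put $\eta=1$ if $k$ is even and $\eta=1/q$ if $k$ is odd, and let $c=\lceil\log(16d/\eta)\rceil$. Then*

$$\log(T/R)\le\frac{2\log\rho}{q}+6c\,q^{d-1}.\tag{4}$$

*In particular, $T\le R\cdot2^{O(\lambda_k(\rho))}$ for fixed $k$. If $k=5$, then $T=O(R\log\rho)$.*

**Proof.** Choose $x\in\{1,2,4,\dots\}$ to maximize $n(x)x^{1/q}$. Since $n(1)=T$ and no tile is longer than $D$,

$$n(x)\ge TD^{-1/q},\qquad n(2^ux)\le2^{-u/q}n(x)\quad(u=0,1,2,\dots).\tag{5}$$

Define $u_0=0$ and $u_i=q(u_{i-1}+c)$. Apply Proposition 2 with $w_i=2^{u_i+1}x$ for $0\le i<d$. By (5),

$$w_{i-1}n(w_i)\le2^{1-c}x\,n(x),$$

so the last term of (2) is at most $\eta x\,n(x)/4$.

We next check that $S\ge\eta x\,n(x)/2$. If $k$ is odd, the number of tiles with length in $[x,w_0)$ is at least $(1-2^{-1/q})n(x)\ge n(x)/(2q)$. If $k$ is even, the number with length in $[x,w_1)$ is at least $(1-2^{-c})n(x)\ge n(x)/2$. In either case, each of these tiles contributes at least $x$ to $S$.

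Inequality (2) now gives

$$\frac{n(x)}R\le\frac{16(d+2)}{\eta}\,2^{u_{d-1}}\le2^{u_{d-1}+c+2}.$$

Here $u_{d-1}+c=c(1+q+\dots+q^{d-1})\le2cq^{d-1}$. By (5) and Proposition 1(ii),

$$\log(T/R)\le\frac{\log\rho+\log(T/R)}q+3cq^{d-1},$$

which implies (4).

For fixed even $k$, take $q=1+\lceil(\log\rho)^{1/d}\rceil$, so that $c=O(1)$. For fixed odd $k$, take $q=1+\lceil(\log\rho/\log\log\rho)^{1/d}\rceil$, so that $c=O(\log\log\rho)$. In both cases the right side of (4) is $O(\lambda_k(\rho))$.

Finally, let $k=5$. For every $x\ge1$, inequality (2) with $w_0=2x$ gives $n(x)-n(2x)\le12R$. Summing over the powers of 2 up to $D$ yields $T/R\le12(1+\log\rho+\log(T/R))$. Hence $T/R=O(\log\rho)$. □

## 6. Lower bounds

### 6.1. From tile systems to graphs

For $x\in\{1,\dots,D\}$, *cell $x$* is the interval $[x-1,x]$. In this section, a tile is a nonempty union of consecutive cells. A *$(k,R)$-system* is a multiset of tiles with the following properties.

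(I) Every cell lies in exactly $R-1$ tiles.

(II) For any $k$ distinct cells, at least $R$ tiles contain two or more of them.

The system is *strong* if it also has the following property.

(III) For every cell $x$, the other cells can be covered by at most $k-3$ tiles, none of which contains cell $x$.

We associate two graphs with a system. In both, the nodes are closed intervals, and intersecting intervals are adjacent. Both contain the tiles, the node $s=\{0\}$, and the node $t=\{D\}$.

- The *cell graph* also has $R$ new copies of each cell as nodes.
- The *point graph* also has the new nodes $\{0\},\{1\},\dots,\{D\}$, called *points*. Each two consecutive points are joined by an additional edge, called a *slow edge*.

**Proposition 4.** *Consider a $(k,R)$-system on $D$ cells, with $R\ge2$.*

*(a) In the cell graph, $\{s,t\}$ is $(k,R)$-tolerant. With unit capacities, every $s$–$t$ flow of value at least $R-1$ has cost at least the number of tiles.*

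*(b) If the system is strong, the point graph is an $R$-tolerant $k$-club. Among any $R$ disjoint $s$–$t$ chains in it, one has length at least $D$.*

**Proof.** Delete at most $R-1$ nodes from either graph, and suppose first that every cell still lies in a surviving node. This is always so in the cell graph. Cover the cells greedily: take the first uncovered cell, and choose a surviving node that contains it and extends farthest to the right. If this took at least $k$ steps, no surviving tile would contain two of the first $k$ cells taken, contrary to (II). So at most $k-1$ surviving nodes cover $[0,D]$.

In the point graph, the only other possibility is that the deleted nodes are exactly the $R-1$ tiles containing some cell $x$. In that case, take the tiles given by (III) together with the points $x-1$ and $x$.

In all cases we obtain at most $k-1$ surviving nodes that induce a connected subgraph and cover every integer in $[0,D]$. Every other surviving node is adjacent to one of them. Hence the remaining graph has diameter at most $k$.

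(a) The intervals of an $s$–$t$ chain $P$ cover $[0,D]$. Therefore $|P|\ge D-\sum_{I\in P}(\ell_I-1)$, where the sum is over the tiles on $P$. A flow of value $\varphi\ge R-1$ thus has cost at least $\varphi D-\sum_I(\ell_I-1)$. By (I), $\sum_I\ell_I=(R-1)D$, and the claim follows.

(b) Every $s$–$t$ chain crosses each cell by a tile or by the slow edge of that cell. Only $R-1$ tiles are available for each cell, so $R$ disjoint chains use all $D$ slow edges. Consecutive slow edges share an inner node, so they all lie on the same chain.

It remains to allow edge failures. Fix two surviving nodes $u$ and $v$. If $uv$ is not a failed edge, replace each failed edge by one of its ends outside $\{u,v\}$ and use the result for node failures.

If $uv$ is a failed edge, there are at most $R-2$ other failures, so it suffices to find $R-1$ common neighbours of $u$ and $v$. For a slow edge, these are the tiles of its cell. Otherwise, $u$ and $v$ share an integer $x$, and it suffices to find $R+1$ nodes containing $x$. For $0<x<D$, take the point $x$, the $R-1$ tiles containing cell $x+1$, and a tile that contains cell $x$ but not cell $x+1$. The last of these exists by (III). For $x=0$ or $x=D$, take the point $x$, the tiles of the end cell, and $s$ or $t$. □

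### 6.2. Periodic classes of tiles

Let $L$ and $h$ be positive integers such that $4h$ divides $L$. For each integer multiple $x$ of $h$, intersect the block $\{x,\dots,x+L-1\}$ with $\{1,\dots,D\}$. The nonempty intersections, read as sets of cells and counted with multiplicity, form the *class* $(L,h)$. Every cell lies in exactly $L/h$ tiles of this class.

Fix $k$ distinct cells. From now on, their *gaps* are the $m$ differences between consecutive cell numbers. List these in order of size as $g_1\le\dots\le g_m$, and put $g_0=0$. The *excess* of a class is the number of its tiles that contain at least two of the fixed cells, minus $L/h$.

We shall choose classes with $\sum L/h\le R-1$, and then add copies of $[0,D]$ until (I) holds. Property (II) then says that the total excess of the classes is positive for every choice of $k$ cells.

**Proposition 5.** *The excess $e$ of a class $(L,h)$ satisfies the following bounds.*

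*(a) $e\ge-L/h$ and $e\ge-\lceil g_1/h\rceil$.*

*(b) If $0\le i\le m-2$ and $L\ge4g_{i+2}$, then $e\ge\lfloor g_i/h\rfloor$. In particular, $e\ge0$ if $L\ge4g_2$.*

**Proof.** The block starting at $x$ contains two cells $p<p'$ exactly when $x\in(p'-L,p]$. This range contains at least $L/h-\lceil(p'-p)/h\rceil$ multiples of $h$, which gives the second bound in (a). The first is trivial.

For (b), consider the $i+2$ smallest gaps. Let the leftmost lie between cells $p<p'$, and the rightmost between cells $v<v'$. The other $i$ gaps lie between these two, so $v-p'\ge g_i$. Every multiple of $h$ in

$$(p'-L,p]\cup(v'-L,v]$$

gives a tile containing two of the fixed cells. If $v'-L\le p$, the union is an interval of length at least $L+g_i$, and (b) follows. Otherwise, the two intervals are disjoint and each has length at least $3L/4$. Since $4h$ divides $L$, we get $e\ge L/(2h)\ge g_i/h$. □

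### 6.3. The case $k=5$

**Proposition 6.** *For all large $R$, there is a strong $(5,R)$-system with $D=\Omega(R)$ cells and at least $D\log D$ tiles.*

**Proof.** Let $D$ be the largest power of 2 with $36D\le R-1$. Take the classes $(2^{j+2},1)$ for $0\le j<\log D$, and eight copies of the class $(4D,1)$. Then $\sum L/h<36D$, and each class has at least $D$ tiles.

Only classes with $2^j<g_2$ can have negative excess, and their lengths sum to less than $8g_2$. By Proposition 5(b), each copy of $(4D,1)$ has excess at least $g_2$. This proves (II). The class $(4D,1)$ contains every initial and every final run of cells, which proves (III). □

### 6.4. The case $k\ge6$

**Proposition 7.** *Let $k\ge6$, let $R$ exceed a sufficiently large absolute constant, and put $r=\log R$. Let $a\ge4$ and $b\ge512$ be integers. Put $\delta^*=4$ if $k$ is even and $\delta^*=b\log(b/128)$ if $k$ is odd. Suppose that*

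$$ab\le r^{3/4},\qquad a\,\delta^*(ab/2)^{d-1}>3r.\tag{6}$$

*Then there is a $(k,R)$-system with $D\ge R^{1+1/(4ab)}/(18b)$ cells and at least $D$ tiles. It is strong if $k\ge7$.*

**Proof.** *Construction.* Put $B=2^a$, $N=\lfloor r/(4ab)\rfloor$ and $H=2^N$. Let $D$ be the largest power of 2 such that

$$4(b+2)D\le(R-1)H.$$

For large $R$, this $D$ satisfies the stated bound, and $R\le D\le R^2$. Put $J=\lceil(\log D)/a\rceil$, so that $r/a\le J\le3r/a$. By (6), $B$ and $J$ are $R^{o(1)}$. Also $H\le R^{1/8192}$.

For $0\le j\le J$, take the class with

$$L_j=4\min\{B^j,D\},\qquad h_j=2^{\max\{0,\;N-\lfloor(J-j)/b\rfloor\}}.$$

Class $J$ is $(4D,H)$. Add $b-1$ more copies of it, numbered $J+1,\dots,J+b-1$. Since $bN\le J/4$, we have

$$h_j=1\quad(j\le3J/4),\qquad h_j\le h_{j'}\le2^{\lceil(j'-j)/b\rceil}h_j\quad(j\le j').\tag{7}$$

Thus $h_j\le\min\{2^j,H\}$, so $4h_j$ divides $L_j$. Class 0 has at least $D$ tiles. Over the range $0\le j<J$, the ratios $L_j/h_j$ at least double at each step. Hence

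$$\sum_jL_j/h_j\le8D/H+4bD/H\le R-1.$$

To prove (II), fix $k$ cells. For $1\le y\le D$, write $j(y)=\lceil\log_By\rceil$. Then $L_j\ge4y$ exactly when $j\ge j(y)$. By Proposition 5(b), only classes with $j<j(g_2)$ can have negative excess.

*Case 1: $g_1<H$.* Every class has excess at least $-g_1$.

If $j(g_3)\le J/4$, at most $J/4$ classes have negative excess. More than $J/2$ classes satisfy $j(g_3)\le j\le3J/4$. Each of these has $h_j=1$ and excess at least $g_1$. The total excess is positive.

If $j(g_3)>J/4$, then $g_3\ge D^{1/4}/B$. Since $m\ge5$, class $J$ has excess at least $\lfloor g_3/H\rfloor$. For large $R$, this exceeds $JH$, while the negative excesses sum to at least $-JH$. The total is again positive.

*Case 2: $g_1\ge H$.* Every gap is now at least every $h_j$, so rounding $g_i/h_j$ changes it by a factor of at most 2. For $0\le i\le d$, put

$$y_i=g_{m-2d+2i},\qquad j_i=j(y_i),\qquad\delta_i=j_i-j_0,$$

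and let $h=h_{j_0}$. Note that $y_0=g_1$ for even $k$ and $y_0=g_2$ for odd $k$.

We first bound the negative excesses. By Proposition 5(a), the classes with $j<j_0$ lose at most

$$\sum_{j<j_0}L_j/h_j\le2L_{j_0-1}/h_{j_0-1}\le16y_0/h.$$

For odd $k$, no other class has negative excess. For even $k$, each of the $\delta_1$ classes with $j_0\le j<j_1$ may lose a further $2y_0/h$, and no other class has negative excess.

Next, fix $1\le i\le d$ and consider the $b$ classes $j_i,\dots,j_i+b-1$. By (7), each has $h_j\le4h\,2^{\delta_i/b}$. By Proposition 5(b), their excesses sum to at least $b\,y_{i-1}2^{-\delta_i/b}/(8h)$.

Suppose that the total excess is not positive. Comparing these estimates gives

$$b\,\frac{y_{i-1}}{y_0}\,2^{-\delta_i/b}\le
\begin{cases}128+16\delta_1&k\text{ even},\\128&k\text{ odd},\end{cases}
\qquad(1\le i\le d).\tag{8}$$

Take $i=1$. If $\delta_1\le3$, the left side is at least 256 and the right side is at most 176. Hence $\delta_1\ge4$. For odd $k$, (8) also gives $\delta_1\ge b\log(b/128)$. So $\delta_1\ge\delta^*$ in both cases.

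For $i\ge2$, we have $y_{i-1}/y_0\ge B^{\delta_{i-1}-1}$, and the right side of (8) is at most $b\,2^{\delta_{i-1}}$. Since $a\ge4$ and $\delta_{i-1}\ge4$,

$$\delta_i/b\ge a(\delta_{i-1}-1)-\delta_{i-1}\ge a\delta_{i-1}/2.$$

By (6), it follows that $\delta_d\ge\delta^*(ab/2)^{d-1}>3r/a\ge J$. This is impossible, because $j_d\le J$. Property (II) is proved.

*Property (III).* Fix a cell $x$. Class $\lfloor3J/4\rfloor$ has $h_j=1$ and $L_j\ge D^{3/4}/B\ge H$. Take its block ending at $x-1$ and its block starting at $x+1$. From class $J$, take the last block ending before $x$ and the first block starting after $x$. These four blocks cover all cells except $x$, and $4\le k-3$ when $k\ge7$. □

### 6.5. Comparison of the bounds

**Proof of Theorem 1.** The upper bounds follow from Propositions 1 and 3 with $R'=\rho=R$, since the total length is the number of inner nodes plus $R$.

Propositions 4 and 6 give $T_5(R)=\Omega(R\log R)$ and $M_5(R)=\Omega(R)$. A $(5,R)$-tolerant pair is $(k,R)$-tolerant for every $k\ge5$, so (b) follows.

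For fixed $k\ge6$, we have $d\ge2$. Apply Proposition 7 with

$$a=\lceil r^{1/d}\rceil,\quad b=512\quad(k\text{ even}),\qquad\quad a=4,\quad b=\lceil(2dr/\log r)^{1/d}\rceil\quad(k\text{ odd}).$$

For large $R$, both choices satisfy (6). In the odd case, this uses $\log(b/128)\ge(\log r)/(2d)$. In both cases,

$$\log(D/R)\ge\frac r{4ab}-\log(18b)=\Omega(\lambda_k(R)).$$

Proposition 4(a) now completes (a), and Proposition 4(b) completes (c). □

The same estimates show how fast $k$ may grow.

**Theorem 2.** *Let $k=k(R)\ge5$ and let $R\to\infty$. Then $M_k(R)=R^{1+o(1)}$ if and only if $k=o(\log\log R)$. The same is true of $T_k(R)$.*

**Proof.** Suppose that $k=o(\log\log R)$. For every fixed $q$, the term $6cq^{d-1}$ in (4) is $(\log R)^{o(1)}$, so $T_k(R)\le R^{1+2/q+o(1)}$. Since $q$ is arbitrary and $M_k(R)\ge M_5(R)=\Omega(R)$, both quantities are $R^{1+o(1)}$.

Conversely, suppose that $k\ge\gamma\log\log R$ for some $\gamma>0$ and infinitely many $R$. Take $a=4$ and a constant $b\ge512$ such that $(2b)^{d-1}\ge\log R$ for all large $R$ in this sequence. Then (6) holds. Propositions 4(b) and 7 give $T_k(R)\ge M_k(R)\ge R^{1+1/(16b)}/(18b)$. □

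## 7. Consequences for $k$-club models

### 7.1. Tolerant and robust clubs

**Theorem 3.** *For fixed $k\ge5$, $K_k(R)=R^{1+o(1)}$. For fixed $k\ge7$, $K_k(R)=R\cdot2^{\Theta(\lambda_k(R))}$.*

**Proof.** In the subgraph induced by an $R$-tolerant $k$-club, every nonadjacent pair is $(k,R)$-tolerant. An adjacent pair becomes $(k,R-1)$-tolerant when its edge is removed, and that edge supplies one more chain. Thus $K_k(R)\le\max\{M_k(R),M_k(R-1)\}$, and Theorem 1 gives the upper bounds.

The lower bounds on $M_k(R)$ were obtained from point graphs. By Proposition 4(b), these are $R$-tolerant $k$-clubs, so the same bounds apply to $K_k(R)$. □

### 7.2. The LP relaxation of the node cut set formulation

For $0<\varepsilon\le1/4$, let $A_k(\varepsilon)$ be the least $A$ with the following property. For every graph, every $x\in[0,1]^V$ satisfying (1), and every nonadjacent pair with demand $\Delta=x_s+x_t-1>0$, there is an $s$–$t$ flow with capacities $x$, value $(1-\varepsilon)\Delta$, and average length at most $A$. The equivalence recalled in Section 4.2 gives $A_3(\varepsilon)\le3$.

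**Theorem 4.** *Fix $k\ge5$ and let $\varepsilon\to0$. Then $A_k(\varepsilon)=2^{\Theta(\lambda_k(1/\varepsilon))}$. For $k=5$, more precisely, $A_5(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

**Proof.** Let $Q$ be a large integer. Replace each node $v\ne s,t$ by $\lceil Qx_v\rceil$ copies, with copies of adjacent nodes adjacent. Given a $k$-cut of the new graph, the original nodes that have no copy outside it form a $k$-cut of $G$. By (1), the pair is therefore $(k,R)$-tolerant in the new graph, with $R=\lceil Q\Delta\rceil$.

Apply Propositions 1 and 3 with $R'=\lceil(1-\varepsilon)R\rceil$ and $\rho=1/\varepsilon$. Project the resulting chains to $G$, remove any cycles, and give each chain the weight $1/Q$. The load of node $v$ is at most $x_v+1/Q$. As $Q\to\infty$, a subsequence converges to a flow with capacities $x$, value $(1-\varepsilon)\Delta$, and cost at most $\Delta\cdot2^{O(\lambda_k(1/\varepsilon))}$. For $k=5$, the cost is $O(\Delta\log(1/\varepsilon))$.

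For the lower bound, put $R=\lfloor1/\varepsilon\rfloor$ and take the cell graph used in Theorem 1(a). Set $x_s=x_t=(R+1)/(R+2)$, and $x_v=1/(R+2)$ for every other node. Only $\{s,t\}$ has a positive demand, namely $\Delta=R/(R+2)$. This pair is $(k,R)$-tolerant, so (1) holds.

Multiplying a flow of value $(1-\varepsilon)\Delta$ by $R+2$ gives a flow with unit capacities and value between $R-1$ and $R$. By Proposition 4(a), its average length is at least the number of tiles divided by $R$. This is $\Omega(\log R)$ for $k=5$ and $2^{\Omega(\lambda_k(R))}$ for $k\ge6$. □

## 8. Conclusions

For every fixed $k\ge5$, a pair of nonadjacent nodes that stays within distance $k$ under $R-1$ node failures is linked by $R$ disjoint chains of total length $R^{1+o(1)}$. The exponent 1 is best possible, even for the longest chain, and replaces the exponent $k-2$ in the bound of Pyber and Tuza. For the total length, the logarithm of the remaining factor is determined up to a constant depending on $k$. The same is true for the longest chain, and for the comparison of tolerant and robust clubs, when $k\ge7$.

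Two points remain open. We have not determined the constants in the exponent. Also, for $k=5$ and $k=6$, our lower bound on the longest chain is only $\Omega(R)$, against upper bounds of $O(R\log R)$ and $R\cdot2^{O(\sqrt{\log R})}$, respectively.
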